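\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fedavg}{\textsc{FedAvg}\xspace}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{A Dichotomy for Server Vector Fields, with Applications to\\ Client Acceleration in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

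\begin{document}
\maketitle

\begin{abstract}
We determine when federated averaging converges on smooth, strongly convex losses if the clients may run any fixed-step first-order method. There are exactly two cases, separated by whether an explicit matrix built from the method's coefficients is positive semidefinite. If it is, the server vector field is strongly monotone, and a small server learning rate gives linear convergence. If it is not, two strongly convex clients can reproduce any smooth vector field on a ball, exactly up to scale, inside a globally attracting disc. Finding a point where the server update is smaller than a fixed constant then takes exponentially many queries in the dimension, and is PPAD-hard. We show that methods of the first kind are at most a constant factor faster than gradient descent, even on quadratics. Every accelerated client optimizer is therefore of the second kind once it takes enough steps. We compute the exact boundary for heavy-ball and Nesterov momentum, and extend universality, in approximate form, to methods that choose their coefficients adaptively.
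\end{abstract}

\section{Introduction}

Running a first-order method for $k$ steps on a function $f$, and recording how far the starting point has moved, defines a vector field. In federated averaging (\fedavg), the server follows an average of such fields, one for each client. We ask what this average can look like when every loss is smooth and strongly convex. The answer depends on the method in an all-or-nothing way.

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the induced norms on linear and multilinear maps, and $\one$ for the all-ones vector. For a smooth map $\Phi$, $\norm{\Phi}_{\mathcal C^2}$ is the supremum of the norms of $\Phi$ and its first two derivatives. Closed integral curves are always nonconstant. Fix $\beta>0$. For $\alpha>0$, let $\F_\alpha(\R^n)$ be the set of $\mathcal C^\infty$ functions with
\[
\alpha I\preceq \nabla^2 f(x)\preceq(\beta-\alpha)I\quad\text{for all }x\in\R^n,
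\]
and let $\F(\R^n)=\bigcup_{\alpha>0}\F_\alpha(\R^n)$.

\paragraph{Client Optimizers.} A \emph{client optimizer} with $k$ steps is a strictly lower triangular matrix $A=(a_{ji})_{0\le i,j<k}$ together with a vector $b\in\R^k$. Given $f$ and a starting point $x$, it computes
\begin{equation}\label{eq:method}
x_j=x-\sum_{i<j}a_{ji}\nabla f(x_i),\qquad U_f(x)=\sum_{j=0}^{k-1}b_j\nabla f(x_j),
\end{equation}
and returns $x^+=x-U_f(x)$. These are the fixed-step first-order methods of \citet{drori}. They include gradient descent with any schedule, heavy-ball momentum, and Nesterov's method. For client losses $f_1,\dots,f_C$ and a server learning rate $\eta>0$, \fedavg is the iteration
\begin{equation}\label{eq:server}
x^{t+1}=x^t-\eta V_s(x^t),\qquad V_s=\frac1C\sum_{c=1}^C U_{f_c}.
\end{equation}
We put $B=\diag(b)$, $h=\sum_jb_j$, and $q(\lambda)=\lambda b^\top(I+\lambda A)^{-1}\one$. Thus $U_f(x)=q(\lambda)x$ when $f(x)=\lambda\norm{x}^2/2$. The following is assumed throughout.

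\begin{assumption}\label{assm}
The rows of $A$ are distinct, and $q_*:=q(\lambda_*)>0$ for some $\lambda_*\in(0,\beta)$.
\end{assumption}

The first condition loses no generality, since steps with equal rows always query the same point and can be merged. The second says that the method moves in the right direction on at least one quadratic. It holds whenever $h=q'(0)>0$.

\paragraph{Summary.} We answer two questions.
\begin{question}
For which client optimizers does \fedavg converge on all losses in $\F$?
\end{question}
\begin{question}
For the remaining optimizers, which server vector fields can occur?
\end{question}
Both are decided by a single $k\times k$ matrix.

\begin{definition}
The optimizer $(A,b)$ is \emph{tame} if $M:=\frac{2}{\beta}B+BA+A^\top B$ is positive semidefinite.
\end{definition}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item The client optimizer is tame.
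\item For all $n$ and all client losses in $\F(\R^n)$, \fedavg converges linearly from every initial point for all sufficiently small $\eta$.
\item No two losses in $\F(\R^5)$ have a server vector field with a closed integral curve.
\end{enumerate}
If these conditions fail, then two losses in $\F(\R^{2n+1})$ can realize any smooth vector field on a closed ball of $\R^n$, up to scale, and finding an approximate zero of $V_s$ takes $2^{\Omega(n)}$ queries. If they hold, then there are a quadratic $f\in\F(\R^2)$ with minimizer $x^*$ and a point $x\neq x^*$ such that
\[
f(x^+)-f(x^*)\ge\frac{\beta\norm{x-x^*}^2}{288\,k}.
\]
\end{theorem}

This collects Theorems \ref{thm:monotone}, \ref{thm:slow}, \ref{thm:universal} and \ref{thm:hard} and Corollary \ref{cor:cycle}, which give more precise statements. Gradient descent already has error $O(\beta\norm{x-x^*}^2/k)$, so we arrive at the following conclusion.

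\begin{center}
\textit{Up to a constant factor, gradient descent is the fastest client optimizer\\ for which \fedavg converges on all strongly convex losses.}
\end{center}

\section{Connections to Federated Learning}

\fedavg is due to \citet{mcmahan}, and the form \eqref{eq:server}, with a free choice of client optimizer and server learning rate, to \citet{reddi}. We consider its deterministic version with full participation. Clients are stateless, so any momentum is reset at the start of a round.

Our starting point is the work of \citet{charlesrush} on clients that use gradient descent. They show that \fedavg is gradient descent on a surrogate loss whenever the iterated client fields are conservative, extending a result of \citet{charleskonecny} for quadratics. They also construct two non-convex losses whose server field has closed integral curves. They ask whether convex losses can do the same, how to characterize the convergence of \fedavg, and which multi-player games federated algorithms give rise to.

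For convex losses and gradient descent with step size below $2/\beta$, a round of \fedavg is an averaged operator, and fixed-point theory excludes closed curves \citep[see][]{malinovskiy}. Less is known about other client optimizers. \citet{wanglocal} prove convergence under the hypothesis that the optimizer is a contraction. \citet{wangprice} treats general local updates on quadratics, where every $U_f$ is conservative, and proximal updates on strongly convex losses. \citet{khaled} vary the server optimizer and keep gradient steps on the clients. Theorem \ref{thm:main} answers the three questions above for strongly convex losses and every optimizer of the form \eqref{eq:method}.

\subsection{Instability of Accelerated Methods}

The closest negative results are those of \citet{yuanma} and \citet{attiakoren}. They show that Nesterov's method can amplify a change in its starting point exponentially, on strongly convex and convex losses respectively. We borrow from them the idea of prescribing a different Hessian at each point of a trajectory.

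Instability alone does not decide the behavior of \eqref{eq:server}, because a small $\eta$ can compensate for a large Lipschitz constant. It also leaves open whether a different accelerated method, or a better server, would avoid the problem. Our results exclude both remedies. The cycles we find also differ from the heavy-ball cycles of \citet{lessard}: they occur even at step sizes for which the optimizer converges on each client separately.

\section{Examples of Tame Optimizers}

The entries of $M$ are $M_{jj}=2b_j/\beta$ and $M_{ji}=b_ja_{ji}$ for $j>i$. Its $1\times1$ and $2\times 2$ principal minors show that a tame optimizer satisfies
\begin{equation}\label{eq:minors}
b_j\ge0,\qquad \beta^2b_ja_{ji}^2\le 4b_i\quad(i<j).
\end{equation}

\paragraph{Gradient Descent.} With step size $\gamma>0$ we have $M=\gamma(2/\beta-\gamma)I+\gamma^2\one\one^\top$. For $k\ge2$, gradient descent is tame exactly when $\gamma\le2/\beta$.

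\paragraph{Step Size Schedules.} With step sizes $\gamma_i>0$ we have $a_{ji}=b_i=\gamma_i$ and $M=bb^\top+\diag(\gamma_i(2/\beta-\gamma_i))$. Every schedule bounded by $2/\beta$ is tame.

\paragraph{Non-example: Long Steps.} By \eqref{eq:minors}, a schedule is not tame if $\gamma_i\gamma_j>4/\beta^2$ for some $i\ne j$. This applies to the silver schedule of \citet{altschuler} for $k\ge 7$, which contains the steps $2/\beta$ and $(2+\sqrt2)/\beta$.

\subsection{Momentum}

Fix $\gamma>0$ and $\theta\in(0,1)$, and let $m_0=0$ and $m_{j+1}=\theta m_j+\nabla f(x_j)$. Heavy-ball momentum sets $x_{j+1}=x_j-\gamma m_{j+1}$, and Nesterov momentum sets $x_{j+1}=x_j-\gamma(\nabla f(x_j)+\theta m_{j+1})$. Both return $x_k$. Let $\nu=0$ in the first case and $\nu=1$ in the second.

\begin{proposition}\label{prop:momentum}
If
\begin{equation}\label{eq:threshold}
\gamma\beta\le\frac{2(1-\theta)^2}{1-\theta+2\theta^{1+\nu}},
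\end{equation}
then the method is tame for every $k$. Otherwise it is not tame for any sufficiently large $k$.
\end{proposition}

\begin{proof}
Let $\bar\gamma=\gamma/(1-\theta)$. Unrolling the recursion gives $a_{ji}=\bar\gamma(1-\theta^{j-i+\nu})$ and $b_i=\bar\gamma(1-\theta^{k-i+\nu})$. The leading $p\times p$ block of $\frac2\beta I+A+A^\top$ is
\[
T_p=\bar\gamma\one\one^\top+\bar\gamma\theta^\nu\Big(\frac{1+\theta}{1-\theta}I-\Theta_p\Big)+\Delta I,
\qquad \Delta=\frac2\beta-\gamma\,\frac{1-\theta+2\theta^{1+\nu}}{(1-\theta)^2},
\]
where $\Theta_p=(\theta^{|i-j|})$. The row sums of $\Theta_p$ are at most $(1+\theta)/(1-\theta)$, so $T_p\succeq\Delta I$. Condition \eqref{eq:threshold} says that $\Delta\ge0$. Setting $b_k=0$ and padding with zeros, we have $M=\sum_{p=1}^k(b_{p-1}-b_p)T_p$. The weights are positive, which proves the first claim.

Suppose $\Delta<0$, and let $z$ consist of $p$ entries $1$ followed by $p$ entries $-1$. Then $z^\top T_{2p}z=2p\Delta+O(1)$, which is negative for some fixed $p$. As $k\to\infty$, the leading $2p\times2p$ block of $M$ tends to $\bar\gamma T_{2p}$.
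\end{proof}

With $\gamma=1/\beta$, Nesterov momentum is tame for all $k$ exactly when $\theta\le1/3$. With $\theta=0.9$, heavy-ball momentum is tame for all $k$ exactly when $\gamma\beta\le1/95$, although it converges as a centralized method whenever $\gamma\beta<1/5$ \citep{ghadimi}. Few steps may be needed: for $\theta=0.9$, $\gamma=1/\beta$ and $k=6$, heavy-ball momentum violates \eqref{eq:minors} at $(i,j)=(0,3)$.

\section{Tameness and Monotonicity}

In all remaining proofs we take $\beta=1$. This is achieved by replacing $(f,A,b)$ with $(f/\beta,\beta A,\beta b)$, which preserves $U_f$ and tameness.

Let $d,g_0,\dots,g_{k-1}$ be any vectors, and put $d_j=d-\sum_{i<j}a_{ji}g_i$. Substituting for $d$ in the $j$-th term of the left side gives
\begin{equation}\label{eq:identity}
\Big\langle d,\sum_jb_jg_j\Big\rangle=\sum_jb_j\big(\ip{d_j,g_j}-\norm{g_j}^2\big)+\frac12\sum_{i,j}M_{ij}\ip{g_i,g_j}.
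\end{equation}
Identities of this type underlie the algebraic stability of Runge--Kutta methods \citep{burrage,crouzeix}. In particular, the stronger condition $M\succeq bb^\top$ is the contractivity condition of \citet{dahlquist}, studied for convex gradients by \citet{sanzserna}. The convergence theorem below is an adaptation of their argument.

\begin{lemma}\label{lem:reduce}
Let $(A,b)$ be tame. Then $h>0$, and the steps with $b_j=0$ can be deleted without changing $U_f$ or affecting tameness. After this deletion, $\tilde A:=B^{1/2}AB^{-1/2}$ satisfies $\norm{\tilde A}\le\sqrt2\,k/\beta$.
\end{lemma}

\begin{proof}
We have $b\ge0$ by \eqref{eq:minors} and $b\neq0$ by Assumption \ref{assm}. By \eqref{eq:minors}, a step with $b_j>0$ never uses a gradient with $b_i=0$. Deleting the latter steps replaces $M$ by a principal submatrix. Again by \eqref{eq:minors}, each entry of $\tilde A$ is at most $2$ in absolute value, so its Frobenius norm is at most $\sqrt{2k(k-1)}$.
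\end{proof}

\begin{theorem}\label{thm:monotone}
Let $(A,b)$ be tame, and let each $f_c$ be convex with a $(1-\sigma)\beta$-Lipschitz gradient, where $0<\sigma<1$. Then $V_s$ has no closed integral curve. If each $f_c$ is also $\alpha$-strongly convex, then $V_s$ has a unique zero $x_s^*$, and for $0<\eta\le\sigma/(\beta h)$,
\[
\norm{x^{t+1}-x_s^*}^2\le\bigg(1-\frac{\eta\sigma\beta h}{(\sqrt{\beta/\alpha}+\sqrt2\,k)^2}\bigg)\norm{x^t-x_s^*}^2 .
\]
\end{theorem}

\begin{proof}
Delete the steps with $b_j=0$. Run the optimizer on one client from two points with difference $d$. Let $d_j$, $g_j$ and $g=\sum_jb_jg_j$ be the differences of the query points, the gradients and the values of $U_{f_c}$. Put $E=\sum_jb_j\ip{d_j,g_j}$.

Cocoercivity of convex gradients gives $\norm{g_j}^2\le(1-\sigma)\ip{d_j,g_j}$. Hence $\ip{d,g}\ge\sigma E$ by \eqref{eq:identity}, and $\norm g^2\le hE$ by Cauchy--Schwarz. In the strongly convex case we also have $\sum_jb_j\norm{d_j}^2\le E/\alpha$. Since $\sqrt{b_j}\,d=\sqrt{b_j}\,d_j+\sum_i\tilde A_{ji}\sqrt{b_i}\,g_i$, Lemma \ref{lem:reduce} gives $\sqrt h\,\norm d\le(\alpha^{-1/2}+\sqrt2\,k)\sqrt E$. Therefore
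\begin{equation}\label{eq:monotone}
\ip{d,g}\ge\frac\sigma h\norm g^2,\qquad \ip{d,g}\ge\frac{\sigma h}{(\alpha^{-1/2}+\sqrt2\,k)^2}\norm d^2,
\end{equation}
where only the second inequality needs strong convexity. Both survive averaging over clients, so they hold when $g$ is the difference of the values of $V_s$. For $\eta\le\sigma/h$, the first gives $\norm{d-\eta g}^2\le\norm d^2-\eta\ip{d,g}$. By the second, $I-\eta V_s$ is a contraction with the stated factor.

Finally, let $x(t)$ be a periodic solution of $\dot x=-V_s(x)$. For any shift $T$, the first inequality in \eqref{eq:monotone} gives
\[
\tfrac{d}{dt}\norm{x(t+T)-x(t)}^2\le-\tfrac{2\sigma}{h}\norm{\dot x(t+T)-\dot x(t)}^2 .
\]
Integrating over a period shows that $\dot x$ is constant, and hence zero.
\end{proof}

\subsection{Tame Optimizers Do Not Accelerate}

Explicit contractive Runge--Kutta methods cannot take a longer total step than $k$ Euler steps can \citep{dahlquist,sanzserna}. Tameness imposes no such bound, as it is unchanged when $b$ is multiplied by a positive number. The obstruction is instead that a tame method treats all curvatures well below $\beta/k$ in nearly the same way as a single gradient step would.

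\begin{theorem}\label{thm:slow}
Let $(A,b)$ be tame.
\begin{enumerate}
\item Let $f$ be a quadratic on $\R^{2p}$ with minimum $f(0)=0$ and Hessian $\diag(\lambda_1,\lambda_1/4,\dots,\lambda_p,\lambda_p/4)$, where $0<\lambda_i\le\beta/(4k)$. From $x=\one$ we have $\norm{x^+}\ge\norm x/3$. For $p=1$ and $\lambda_1=\beta/(4k)$, this gives $f(x^+)\ge\beta\norm x^2/(288k)$.
\item For $0<\alpha\le\beta/(4k)$, the worst contraction factor on quadratics satisfies
\[
\max_{\alpha\le\lambda\le\beta}|1-q(\lambda)|\ge1-17k\alpha/\beta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reduce}, and let $v=B^{1/2}\one/\sqrt h$, a unit vector. Let $0<\lambda\le1/(4k)$ and $\rho=\sqrt2\,k\lambda\le\sqrt2/4$. Then $q(\lambda)=\lambda h\ip{v,y}$ with $y=(I+\lambda\tilde A)^{-1}v$. We have $\norm{v-y}\le\rho\norm y$, which says that $y$ lies in the ball with center $v/(1-\rho^2)$ and radius $\rho/(1-\rho^2)$. Thus
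\begin{equation}\label{eq:q}
\frac{\lambda h}{1+\sqrt2\,k\lambda}\le q(\lambda)\le\frac{\lambda h}{1-\sqrt2\,k\lambda}.
\end{equation}
It follows that $q(\lambda)/q(\lambda/4)\ge(4-\rho)/(1+\rho)\ge5/2$. The squared distance from $(1,1)$ to the half-plane $\{(s,t):2s\ge5t\}$ is $9/29>2/9$. So $(1-q(\lambda))^2+(1-q(\lambda/4))^2>2/9$, and summing over $\lambda=\lambda_i$ gives $\norm{x^+}\ge\norm x/3$. When $p=1$ we have $f(x^+)\ge\lambda_1\norm{x^+}^2/8$, which completes (1).

For (2), we are done if $q(1/(4k))>2$. Otherwise \eqref{eq:q} gives $q(\alpha)\le8k\alpha\,(4+\sqrt2)/(4-\sqrt2)\le17k\alpha$.
\end{proof}

In particular, a family of methods whose worst-case error on convex quadratics is $o(1/k)$ contains no tame method with $k$ large.

\section{Universal Server Vector Fields}\label{sec:universal}

We turn to optimizers that are not tame. Points of $\R^{2n+1}$ are written $(x,y,u)$ with $x,y\in\R^n$ and $u\in\R$. We realize vector fields $W$ that equal the identity outside the unit ball. Every smooth vector field on the closed ball of radius $1/2$ extends to one of these. This includes the simultaneous gradient of any smooth game with any number of players.

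\begin{theorem}\label{thm:universal}
Suppose $(A,b)$ is not tame. There is an $\alpha>0$, depending only on $(A,b)$ and $\beta$, with the following property. Let $W=I-\Phi$, where $\Phi:\R^n\to\R^n$ is smooth, vanishes outside the unit ball, and has $\norm\Phi_{\mathcal C^2}\le\Lambda$. Then there are $f_1,f_2\in\F_\alpha(\R^{2n+1})$ and constants $\tau,\epsilon_1,\eta_0>0$ and $R\ge1$ such that:
\begin{enumerate}
\item On the disc $\mathcal D=\{(x,0,0):\norm x\le2R\}$ we have $V_s(x,0,0)=(\tau W(x),0,0)$.
\item Everywhere, $\norm{V_s(x,y,u)}\ge\epsilon_1\min\{1,\norm{(W(x),y,u)}\}$.
\item For $\eta\le\eta_0$ and every initial point, the distance from the \fedavg iterates to $\mathcal D$ tends to zero geometrically.
\end{enumerate}
These constants, and a bound on $\norm{\nabla f_c(0)}$, depend only on $(A,b)$, $\beta$ and $\Lambda$. In particular, they do not depend on $n$.
\end{theorem}

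The statement has the same shape as the theorem of \citet{smale} that competing species can have arbitrary dynamics on an attracting simplex. Before proving it we record a consequence.

\begin{corollary}\label{cor:cycle}
If $(A,b)$ is not tame, there are $f_1,f_2\in\F(\R^5)$ such that $V_s$ has a closed integral curve and, for every sufficiently small $\eta$, \fedavg fails to converge from almost every initial point.
\end{corollary}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Let $W(x)$ be the rotation of $x\in\R^2$ by the angle $\pi\chi(\norm x)$. A circle on which $\chi=1/2$ is a closed integral curve.

By part (2) of the theorem, the origin is the only zero of $V_s$, and so the only possible limit of the iterates. The Jacobian of $I-\eta V_s$ at the origin has the eigenvalue $1+\eta\tau>1$. As $V_s$ is Lipschitz, this Jacobian is invertible everywhere when $\eta$ is small. For a $\mathcal C^1$ map with everywhere invertible Jacobian, the points that converge to a fixed point with an eigenvalue of modulus above $1$ form a null set \citep{lee}.
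\end{proof}

The proof of Theorem \ref{thm:universal} has three stages. We first allow a different quadratic at each step, and find quadratics for which the server field vanishes in one direction. We then perturb one of them to insert $W$ in that direction. Finally, we merge the $k$ losses into one, using the coordinate $u$ as a clock.

\subsection{A Different Quadratic at Each Step}

For a tuple $H=(H_0,\dots,H_{k-1})$ of symmetric $2\times2$ matrices, define
\[
R_j=I-\sum_{i<j}a_{ji}H_iR_i,\qquad L_j=b_jI-\sum_{l>j}a_{lj}L_lH_l,\qquad K=\sum_jb_jH_jR_j .
\]
Run \eqref{eq:method} from a point $w$, using the gradient $H_iw_i$ at the $i$-th query point $w_i$, and add a vector $\xi$ to the gradient at step $j$. By the chain rule,
\begin{equation}\label{eq:response}
w_j=R_jw,\qquad\text{and the resulting update is } Kw+L_j\xi .
\end{equation}
Here $R_j$ depends only on the $H_i$ with $i<j$, and $L_j$ only on those with $i>j$. In particular, adding $E$ to $H_j$ adds $L_jER_j$ to $K$.

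Let $\mathcal H$ be the open set of tuples whose eigenvalues all lie in $(0,1)$. It contains $H^*=(\lambda_*I,\dots,\lambda_*I)$, at which $K=q_*I$. Let $e_1,e_2$ be the standard basis of $\R^2$.

\begin{lemma}\label{lem:path}
Suppose $(A,b)$ is not tame. There are an index $j$ and a piecewise linear path $H:[0,1]\to\mathcal H$ with $H(1)=H^*$ such that:
\begin{enumerate}
\item $K_{22}>0$ for $t\in[0,1]$, $K_{11}>0$ for $t\in(0,1]$, and $K_{11}=0$ at $t=0$.
\item Near $t=0$ only $H_j$ varies, and the vectors $r=R_je_1$ and $\ell=L_j^\top e_1$ are linearly independent.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:path}. Part (2) is what makes non-conservative fields possible. The server's position determines where the $j$-th loss is evaluated along $r$, while the server's update reads the derivative of that loss along $\ell$.

\subsection{Inserting a Vector Field}

Write $w=(x,y)\in\R^{2n}$, and let $2\times2$ matrices act blockwise on $w$. Let $\Sigma(x,y)=(x,-y)$. For a map $U$ on $\R^{2n}$, put
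\[
\overline U=\tfrac12(U+\Sigma\circ U\circ\Sigma).
\]
This is the average of a client's update and that of its mirror image. Note that $\overline K=\diag(K_{11},K_{22})$.

\begin{proposition}\label{prop:varying}
In the setting of Theorem \ref{thm:universal} with $\beta=1$, there are smooth functions $P_0,\dots,P_{k-1}$ on $\R^{2n}$ and constants $\tau,\tau',\mu>0$ and $R\ge1$ with the following properties. Let $U$ be the update computed by \eqref{eq:method} when step $i$ uses $\nabla P_i$.
\begin{enumerate}
\item $P_i\in\F_{2\alpha}(\R^{2n})$, and $D_i:=P_i-\frac{\lambda_*}2\norm\cdot^2$ is bounded together with its gradient.
\item If $\norm w\ge R$, then $\ip{\overline U(w),w}\ge\mu\norm w^2$.
\item If $\norm w\le2R$, then $\norm{\overline U(x,y)-(\tau W(x),\tau'y)}\le\frac{\tau'}2\norm y$.
\end{enumerate}
Here $\alpha>0$ depends only on $(A,b)$. All other constants and bounds depend only on $(A,b)$ and $\Lambda$.
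\end{proposition}

\begin{proof}
Take $H$, $j$, $r$ and $\ell$ from Lemma \ref{lem:path}. Choose $\alpha>0$ so that all eigenvalues along the path lie in $[4\alpha,1-4\alpha]$.

\emph{The perturbation.} Each $w\in\R^{2n}$ is uniquely of the form $r\otimes\xi+\ell\otimes\zeta$ with $\xi,\zeta\in\R^n$, where $r\otimes\xi=(r_1\xi,r_2\xi)$. With $\chi$ as in the proof of Corollary \ref{cor:cycle}, define
\[
\psi(r\otimes\xi+\ell\otimes\zeta)=-\chi(\norm\zeta)\ip{\zeta,\Phi(\xi)},\qquad \Psi(w)=L_j\nabla\psi(R_jw),
\]
where $L_j$ and $R_j$ take their values at $t=0$. For all $x,\zeta\in\R^n$,
\[
\ip{(\zeta,0),\Psi(x,0)}=\ip{\ell\otimes\zeta,\nabla\psi(r\otimes x)}=-\ip{\zeta,\Phi(x)}.
\]
Hence $\overline\Psi(x,0)=(-\Phi(x),0)$. There is a constant $\Lambda_1$, depending only on $(A,b)$ and $\Lambda$, that bounds $\norm\psi_{\mathcal C^2}$, the radius of the support of $\psi$, and the Lipschitz constant of $\overline\Psi$.

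Let $\tau$ and $\tau'$ be the values of $K_{11}$ and $K_{22}$ at a time $t_0>0$. By Lemma \ref{lem:path}, we can take $t_0$ so small that only $H_j$ varies on $[0,t_0]$ and
\begin{equation}\label{eq:tau}
\tau\Lambda_1\le\min\{\alpha,\tau'/2\}.
\end{equation}
Let $4\mu>0$ be the minimum of $K_{11}$ and $K_{22}$ over $[t_0,1]$.

\emph{Interpolation.} We pass slowly from $H(t_0)$ near the origin to $H^*$ at infinity. Reparametrize $H|_{[t_0,1]}$, pausing at its corners, to obtain a smooth map $\hat H:\R\to\mathcal H$ that equals $H(t_0)$ on $(-\infty,0]$ and $H^*$ on $[1,\infty)$. For $\delta\in(0,1)$ and $\rho>0$, put
\[
\vartheta(w)=\delta\log(\norm w/\rho),\qquad Q_i(w)=\tfrac12\ip{w,\hat H_i(\vartheta(w))w}.
\]
Then $Q_i$ is the quadratic with Hessian $H_i(t_0)$ for $\norm w\le\rho$, and equals $\lambda_*\norm w^2/2$ for $\norm w\ge\rho e^{1/\delta}$. Since $\norm{\nabla\vartheta}=\delta/\norm w$ and $\norm{\nabla^2\vartheta}=\delta/\norm w^2$,
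\[
\nabla Q_i(w)=\hat H_i(\vartheta(w))w+O(\delta\norm w),\qquad \nabla^2Q_i(w)=\hat H_i(\vartheta(w))+O(\delta).
\]
The implied constants, here and below, do not depend on $n$, $\rho$ or $\delta$. For small $\delta$ we get $Q_i\in\F_{3\alpha}$.

Let $U^0(w)$ be the update when step $i$ uses $\nabla Q_i$. Its query points satisfy $\norm{w_i}=O(\norm w)$. Because $s|\log s|$ is bounded on bounded subsets of $(0,\infty)$, we have $\norm{w_i}\,|\vartheta(w_i)-\vartheta(w)|=O(\delta\norm w)$. So $\nabla Q_i(w_i)=\hat H_i(\vartheta(w))w_i+O(\delta\norm w)$, which is also true if $w_i=0$. By induction on the steps,
\[
U^0(w)=K\big(\hat H(\vartheta(w))\big)w+O(\delta\norm w).
\]
As $\vartheta(\Sigma w)=\vartheta(w)$, we can fix $\delta$ so that $\ip{\overline{U^0}(w),w}\ge2\mu\norm w^2$ for all $w$ and all $\rho$.

\emph{Combining the two.} Let $P_j=Q_j+\tau\psi$, and $P_i=Q_i$ for $i\ne j$. These lie in $\F_{2\alpha}$ by \eqref{eq:tau}. All their gradients are $1$-Lipschitz, and $\nabla\psi$ is bounded. Hence there is a $\Lambda_2$, independent of $\rho$, such that $\norm{U-U^0}\le\Lambda_2$ and the query points of $U(w)$ have norm at most $\Lambda_2(1+\norm w)$. Choose $R\ge\max\{1,\Lambda_2/\mu\}$, which gives (2). Then choose $\rho\ge\Lambda_2(1+2R)$. Each $D_i$ has bounded Hessian and vanishes outside a ball of fixed radius, which gives (1).

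If $\norm w\le2R$, every query point lies in the region where the $Q_i$ are quadratic. By \eqref{eq:response},
\[
\overline U(x,y)=(\tau x,\tau'y)+\tau\overline\Psi(x,y).
\]
Since $\overline\Psi(x,0)=(-\Phi(x),0)$ and $\tau\overline\Psi$ is $(\tau'/2)$-Lipschitz by \eqref{eq:tau}, (3) follows.
\end{proof}

\subsection{A Single Loss for Each Client}

The next lemma supplies the clock. It is proved in Appendix \ref{app:clock}.

\begin{lemma}\label{lem:clock}
For every $\epsilon>0$ there is a smooth $\phi:\R\to\R$ with $\sup|\phi''-\lambda_*|<\epsilon$ such that the query points $p_0,\dots,p_{k-1}$ of the optimizer, run on $\phi$ from $0$, are distinct.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take $P_i$ and $D_i$ from Proposition \ref{prop:varying}. For any smooth $\phi$ on $\R$, the derivative $U_\phi'$ is a fixed polynomial in the values of $\phi''$ at the query points, and it equals $q_*$ when all these values are $\lambda_*$. We may therefore choose $\phi\in\F_{2\alpha}(\R)$ in Lemma \ref{lem:clock} so that $q_*/2\le U_\phi'\le2q_*$ everywhere.

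Let $\chi_i:\R\to[0,1]$ be smooth, with disjoint compact supports, and equal to $1$ near $p_i$. For a large constant $S$, define
\begin{equation}\label{eq:losses}
f_1(w,u)=S^2\phi(u/S)+\frac{\lambda_*}2\norm w^2+\sum_i\chi_i(u/S)D_i(w),\qquad f_2(w,u)=f_1(\Sigma w,-u).
\end{equation}
The $ww$ block of $\nabla^2f_1$ is a convex combination of $\lambda_*I$ and some $\nabla^2P_i$. The $uu$ entry is $\phi''(u/S)+O(S^{-2})$, and the mixed block is $O(S^{-1})$. So $f_1,f_2\in\F_\alpha$ for large $S$. Their gradients at the origin are bounded independently of $n$.

We have $\partial_uf_1=S\phi'(u/S)+O(S^{-1})$ uniformly. The last coordinate of $V_s$ is therefore $G(u)+O(S^{-1})$, where
\[
G(u)=\tfrac S2\big(U_\phi(u/S)-U_\phi(-u/S)\big),\qquad G(0)=0,\qquad q_*/2\le G'\le2q_* .
\]

Suppose $|u|\le1$. For large $S$, the $i$-th query point of the run on $\phi$ from $u/S$ lies in the interior of $\{\chi_i=1\}$. Where $u/S$ lies in that set, $f_1(w,u)=S^2\phi(u/S)+P_i(w)$. By induction on $i$, the run on $f_1$ splits into a rescaled run on $\phi$ and the run defining $U$. The second client is the mirror image of the first, so
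\begin{equation}\label{eq:split}
V_s(w,u)=(\overline U(w),G(u))\qquad\text{for all $w$ and all $|u|\le1$}.
\end{equation}
For $|u|\ge1$, the error $O(S^{-1})$ is at most $q_*|u|/4$ when $S$ is large. Thus, at every point, the last coordinate of $V_s$ is $u$ times a number in $[q_*/4,3q_*]$.

Part (1) follows from \eqref{eq:split} and Proposition \ref{prop:varying}(3). For (2), we have $\norm{V_s}\ge q_*/4$ if $|u|\ge1$, and $\norm{V_s}\ge\mu R$ if $|u|\le1$ and $\norm w\ge R$. In the remaining case, $\norm{\overline U(w)}\ge\frac12\norm{(\tau W(x),\tau'y)}$ and $|G(u)|\ge q_*|u|/2$.

For (3), let $\eta\le\min\{1/(3q_*),1/\tau'\}$. Then $|u^t|$ decreases geometrically, so \eqref{eq:split} applies from some round on. Since $\norm{\overline U(w)}=O(1+\norm w)$, Proposition \ref{prop:varying}(2) shows that for small $\eta$ a round shrinks $\norm w$ by a fixed factor whenever $\norm w\ge R$. For small $\eta$, a round also maps the ball of radius $R$ into the ball of radius $2R$. So $w^t$ eventually stays in the latter ball. There Proposition \ref{prop:varying}(3) gives $\norm{y^{t+1}}\le(1-\eta\tau'/2)\norm{y^t}$.
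\end{proof}

\section{Lower Bounds in Federated Learning}

\citet{charlesrush} suggest that techniques from multi-agent optimization might improve federated methods. One could hope, for instance, to remove the cycles above with an extragradient or adaptive server. Because the constants in Theorem \ref{thm:universal} are free of the dimension, we can show that no server finds a fixed point efficiently.

We reduce from \textsc{End-of-Line}, the defining problem of the class PPAD \citep{papadimitriou}. An instance is a directed graph on $\{0,1\}^m$ without loops, with all in-degrees and out-degrees at most $1$, in which the vertex $0$ has a successor and no predecessor. A query to a vertex returns its predecessor and successor. A solution is any vertex other than $0$ of total degree $1$.

\begin{lemma}\label{lem:brouwer}
There are absolute constants $\Lambda,\epsilon_0>0$ such that each instance of \textsc{End-of-Line} determines a smooth map $\Phi:\R^n\to\R^n$ with $n=O(m)$, vanishing outside the unit ball and with $\norm\Phi_{\mathcal C^2}\le\Lambda$, for which:
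\begin{enumerate}
\item Two queries to the graph determine $\Phi$ in a neighborhood of any given point. Given the answers, $\Phi$ and its Jacobian can be evaluated there in time polynomial in $m$ and the number of digits required.
\item Any $x$ with $\norm{x-\Phi(x)}<\epsilon_0$ yields a solution in polynomial time, without further queries.
\end{enumerate}
\end{lemma}

The idea of hiding a path in a thin tube is due to \citet{hpv}. The use of error-correcting codes to reach constant Euclidean accuracy is due to \citet{rubinstein}; see also \citet{babichenko}. \citet{bernasconi} use a smooth query-hard Brouwer map to prove a lower bound for min-max optimization. We need second derivatives that are bounded independently of $n$, and give a direct construction in Appendix \ref{app:brouwer}.

\begin{theorem}\label{thm:hard}
Suppose $(A,b)$ is not tame. There are $\alpha,\epsilon,\Lambda'>0$, depending only on $(A,b)$ and $\beta$, and for each $m$ a family of pairs $f_1,f_2\in\F_\alpha(\R^d)$ with $d=O(m)$, such that $\norm{\nabla f_c(0)}\le\Lambda'$, $V_s$ has a zero in the unit ball, and the following hold.
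\begin{enumerate}
\item Consider a randomized algorithm that may query the values and derivatives of $f_1$ and $f_2$ at arbitrary points. If on every pair it finds a point $z$ with $\norm{V_s(z)}\le\epsilon$ with probability at least $1/2$, then it makes at least $2^m/10-1$ queries in the worst case.
\item If $A$, $b$ and $\beta$ are rational, then finding such a point is PPAD-hard, when the gradients are given by polynomial-time programs that evaluate them to any requested precision.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:universal} to the maps of Lemma \ref{lem:brouwer}, and take $0<\epsilon<\epsilon_1\min\{1,\epsilon_0\}$. The field $W=I-\Phi$ is the identity on the unit sphere, so it vanishes somewhere in the unit ball, and hence so does $V_s$. If $\norm{V_s(x,y,u)}\le\epsilon$, then $\norm{W(x)}<\epsilon_0$, and $x$ yields a solution. The losses \eqref{eq:losses} depend on the graph only through $\psi$, so a query to either loss can be answered with two queries to the graph.

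For (1), let the graph be a uniformly random Hamiltonian path starting at $0$. Its last vertex is the only solution. Suppose $t$ queries have missed this vertex. They reveal at most $2t$ edges, which group the vertices into at least $2^m-2t$ subpaths. Conditionally on the answers, the subpaths not containing $0$ appear in uniformly random order. The next query thus hits the last vertex with probability at most $1/(2^m-2t-1)$. By a union bound, $2^m/5$ queries hit it with probability at most $1/3$. A successful algorithm with $T$ queries to the losses hits it within $2T+1$ queries to the graph, so $2T+1>2^m/5$.

For (2), it remains to check that \eqref{eq:losses} can be evaluated efficiently. Apart from $\Phi$, it involves finitely many constants and cutoff functions, none depending on $m$. Take $\lambda_*$ rational. The conditions of Lemma \ref{lem:path} on the corners of the path are semialgebraic over $\mathbb Q$, so the corners may be taken algebraic. The parameters $t_0,\delta,\rho,S$ and those of $\phi$ may be taken rational, and all cutoffs may be built from $e^{-1/t}$.
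\end{proof}

A round of \fedavg makes $2k$ queries, so the bound applies to every server optimizer. The hardness comes entirely from the client optimizer. The average of the two losses has bounded condition number, and gradient descent minimizes it at a linear rate independent of $d$.

\subsection{Extensions to Adaptive Methods}

Call a recursion of the form \eqref{eq:method} \emph{adaptive} if each coefficient is a function of the loss values and the inner products of the gradients available when it is used. The same functions are used in every dimension. Examples include Polyak and Barzilai--Borwein step sizes, nonlinear conjugate gradients, and L-BFGS with a scalar initial matrix.

A run is \emph{regular} if its query points are distinct and the coefficient functions are smooth near the arguments they receive. The values they take form a fixed-step optimizer, which we call the \emph{frozen} optimizer of the run. One regular run that is too fast already forces universality.

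\begin{theorem}\label{thm:adaptive}
Suppose an adaptive optimizer has a regular run on some $\phi\in\F(\R^d)$ whose frozen optimizer satisfies Assumption \ref{assm} and is not tame. This is the case if it has a regular run with $\norm{x^+}<\norm x/3$ on one of the problems in Theorem \ref{thm:slow}(1).

Then for each $W$ as in Theorem \ref{thm:universal} there is a $\tau>0$ such that, for all large $S$, two losses in $\F(\R^{2n+d})$ satisfy
\[
V_s(x/S,0,0)=(\tau W_S(x)/S,0,0)\qquad\text{for }\norm x\le2,
\]
where $W_S\to W$ uniformly on this ball, together with all derivatives, as $S\to\infty$.
\end{theorem}

\begin{proof}
Distinct query points force distinct rows. If $\norm{x^+}<\norm x/3$ on one of the stated quadratics, then $q$ is positive at one of its eigenvalues, and Theorem \ref{thm:slow} shows that the frozen optimizer is not tame. This proves the sufficient condition.

Translate $\phi$ so that the run starts at $0$, and let $p_i\in\R^d$ be its query points. Apply Proposition \ref{prop:varying} to the frozen optimizer. With disjoint cutoffs $\chi_i$ around the $p_i$, set
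\[
f_1(w,u)=\phi(u)+\frac{\lambda_*}2\norm w^2+S^{-2}\sum_i\chi_i(u)D_i(Sw),\qquad f_2(w,u)=f_1(\Sigma w,-u).
\]
This is a rescaling of \eqref{eq:losses}, and the same Hessian estimate gives $f_1,f_2\in\F$ for large $S$.

Let $\hat w=Sw$. For $u$ near $p_i$ we have $f_1=\phi(u)+S^{-2}P_i(\hat w)$ and $\nabla f_1=(S^{-1}\nabla P_i(\hat w),\nabla\phi(u))$. In the variables $(\hat w,u)$, the number $S$ therefore enters the recursion only through the arguments of the coefficient functions, which are affine in $S^{-2}$. At $S^{-2}=0$, the run from $(\hat w,0)$ consists of the given run on $\phi$ and the frozen run defining $U(\hat w)$. By regularity and induction on the steps, the run is smooth in $(\hat w,S^{-2})$ for $\hat w$ in a compact set and $S^{-2}$ near $0$, and its $i$-th query has $u$ near $p_i$.

Hence the $\hat w$ component of the first client's update converges to $U$ with all derivatives. The optimizer commutes with orthogonal maps, so the $y$ and $u$ components of the two updates cancel exactly when $y=0$ and $u=0$. Proposition \ref{prop:varying}(3) completes the proof.
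\end{proof}

\section{Summary and Open Problems}

On smooth, strongly convex losses, the matrix $M$ decides what \fedavg can do. If $M\succeq0$, the server field is strongly monotone and the client optimizer does not accelerate. Otherwise, the server field can contain arbitrary dynamics and its zeros are hard to find. We close with questions that these results leave open.

\subsection{The Geometric Perspective}

We realize an $n$-dimensional field in dimension $2n+1$. For which optimizers can the extra coordinates be removed, perhaps by adding clients? In particular, does every optimizer that is not tame admit a closed integral curve in the plane?

\subsection{The Optimization Perspective}

Our constructions are worst-case. The constant $\tau$ may be very small and the clock scale $S$ very large, so the irregular behavior may occupy a region much smaller than the distance a client travels in a round. How large can this region be for a given momentum and a given level of heterogeneity? We have also not treated coordinatewise methods such as Adam, or methods that carry optimizer state between rounds, such as that of \citet{yuanma}. Does a similar dichotomy hold for them?

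\appendix

\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

\begin{proof}
\emph{Step 1: a tuple at which $K$ is not monotone.} Choose $z\in\R^k$ with $z^\top Mz<0$. For small $\epsilon>0$, let $H_i$ be the orthogonal projection onto the line spanned by $\epsilon(z+Az)_i\,e_1+e_2$. Put $d_i=R_ie_1$ and $g_i=H_id_i$. By induction on $i$,
\[
d_i=e_1-\epsilon(Az)_i\,e_2+O(\epsilon^2),\qquad g_i=\epsilon z_ie_2+O(\epsilon^2).
\]
Since $H_i$ is a projection, $\ip{d_i,g_i}=\norm{g_i}^2$. So \eqref{eq:identity} gives $\ip{e_1,Ke_1}=\frac{\epsilon^2}2z^\top Mz+O(\epsilon^3)<0$. This tuple lies in the closure of $\mathcal H$. By continuity there is an $H^-\in\mathcal H$ at which $K+K^\top$ has a negative eigenvalue.

\emph{Step 2: the first crossing.} Join $H^*$ to $H^-$ by moving one eigenvalue of one matrix at a time, linearly, in an eigenbasis of $H_i^-$. This polygonal path lies in $\mathcal H$. The matrix $K+K^\top$ is positive definite at $H^*$. Consider the first point at which it is singular, and the segment along which the path arrives there.

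On this segment a single matrix $H_j$ changes by $tE$, where $E$ has rank one. So $K=K^0+tL_jER_j$, where $K^0$ has positive definite symmetric part. The matrix $L_jER_j$ has a kernel vector $v\neq0$, and $\ip{v,Kv}>0$ along the whole segment. At the crossing, $K+K^\top$ is therefore positive semidefinite of rank one. Conjugate all matrices on the path by one rotation so that its kernel is spanned by $e_1$. This leaves $H^*$ unchanged.

Now $K_{11}$ and $K_{22}$ are positive before the crossing, and $K_{11}=0<K_{22}$ at the crossing. Continuing the segment slightly past that point, we obtain a closed segment $\mathcal I\subset\mathcal H$ along which only $H_j$ varies and $K_{22}>0$. On $\mathcal I$, the entry $K_{11}$ is affine, positive at the first endpoint, and negative at the last. Its slope is $\ip{\ell,Er}$, so $\ell\ne0$.

\emph{Step 3: independence.} We claim that $\det(r,\ell)$ is a nonzero polynomial in the symmetric matrices $H_i$, $i\ne j$.

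Suppose $j\ge1$. Row $0$ of $A$ is zero and the rows are distinct, so $a_{ji}\ne0$ for some $i<j$. Keep the matrices after $H_j$ fixed, which fixes $\ell\ne0$. Set all matrices before $H_j$ to zero, except $H_i$. Then $r=e_1-a_{ji}H_ie_1$ can be any vector, and the claim follows.

Suppose $j=0$, so that $r=e_1$. Expanding the recursion gives
\[
L_0=b_0I+\sum_{p\ge1}\ \sum_{0<l_1<\dots<l_p}(-1)^p\,b_{l_p}a_{l_pl_{p-1}}\cdots a_{l_10}\;H_{l_p}\cdots H_{l_1}.
\]
Some $b_l$ with $l\ge1$ is nonzero. Otherwise $q(\lambda)=b_0\lambda$, so $b_0>0$, and $M=\diag(2b_0,0,\dots,0)$ would be positive semidefinite. Every row of $A$ other than row $0$ has a nonzero entry, so descending from $l$ produces a chain $l_1<\dots<l_p$ with nonzero coefficient. Among all chains with nonzero coefficient, take a shortest one. Let $H_i$ be the projection $\Pi$ onto the line spanned by $e_1+e_2$ for $i$ in this chain, and zero otherwise. Then $L_0=b_0I+s\Pi$ with $s\ne0$, and $\ell$ is not parallel to $e_1$. This proves the claim.

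\emph{Step 4: the path.} By the claim, an arbitrarily small change in the $H_i$, $i\ne j$, makes $r$ and $\ell$ independent. It translates $\mathcal I$ to a segment $\mathcal I'\subset\mathcal H$ on which the sign conditions of Step 2 still hold. The required path starts at the zero of $K_{11}$ on $\mathcal I'$ and follows $\mathcal I'$ to its first endpoint. It then moves in a straight line to the first endpoint of $\mathcal I$, and retraces the path of Step 2 to $H^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:clock}}\label{app:clock}

The need to separate the query points also arises in proving that algebraic stability is necessary for Runge--Kutta methods \citep{hundsdorfer}.

\begin{proof}
Start with $\phi(u)=\lambda_*u^2/2$. Suppose inductively that $\sup|\phi''-\lambda_*|<\epsilon$ and that $p_0,\dots,p_{j-1}$ are distinct, where $1\le j<k$. For $i<j$, take smooth cutoffs $\chi_i$ with disjoint compact supports, equal to $1$ near $p_i$. For $g\in\R^j$ close to $(\phi'(p_i))_{i<j}$, define
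\[
\tilde p_i=-\sum_{l<i}a_{il}g_l\quad(i\le j),\qquad
\tilde\phi(u)=\phi(u)+\sum_{i<j}\big(g_i-\phi'(\tilde p_i)\big)\,u\,\chi_i(u).
\]
If $g$ is close enough, then $\sup|\tilde\phi''-\lambda_*|<\epsilon$, the points $\tilde p_0,\dots,\tilde p_{j-1}$ are distinct, and $\tilde\phi'(\tilde p_i)=g_i$ for $i<j$. The run on $\tilde\phi$ thus begins with $\tilde p_0,\dots,\tilde p_j$. Since the rows of $A$ are distinct, each $\tilde p_j-\tilde p_i$ is a nonzero linear form in $g$. Choosing $g$ outside their kernels completes the induction.

The conclusion is stable under small changes in the coefficients of the added terms, so these may be taken rational.
\end{proof}

\section{A Smooth Vector Field with Hidden Zeros}\label{app:brouwer}

Here we prove Lemma \ref{lem:brouwer}. We construct a map $\Phi$ that vanishes outside the ball of radius $3$. Replacing it by $\Phi(3x)/3$ then gives the lemma. As before, $W=I-\Phi$.

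\paragraph{Encoding the Vertices.} There are binary linear codes of length $N=O(m)$ that can be encoded, and decoded from a constant fraction of errors, in polynomial time \citep{spielman}. Scale the codewords by $N^{-1/2}$ to obtain $E:\{0,1\}^m\to\R^N$ with $E(0)=0$ and $\norm{E(v)}\le1$. If $\norm{p-E(v)}\le10\varrho$, then rounding the coordinates of $p$ makes at most $400\varrho^2N$ errors. So for a small absolute constant $\varrho\le1/20$, we can recover $v$ from any such $p$. In particular, distinct codewords are more than $20\varrho$ apart.

\paragraph{Strands.} Let $n=2N+2$ and write $x=(P,\xi)$, with $P\in\R^N\times\R^N$ and $\xi=re^{\mathrm i\omega}\in\mathbb C$. Over each angle $\omega$ we place finitely many points $\Gamma(\omega)\in\R^{2N}$, which trace out \emph{strands} as $\omega$ varies.

For $|\omega|\le\pi/2$, each vertex $v$ of positive degree has the constant strand $(E(v),E(v))$. For $\pi/2\le\omega\le3\pi/2$, each edge $v\to v'$ has a strand that starts at $(E(v),E(v))$. Its second block moves along a segment to $E(v')$ for $\omega\in[\pi/2,\pi]$, and its first block does the same for $\omega\in[\pi,3\pi/2]$. Both motions use a fixed smooth step function that is constant near its endpoints, so the strands join smoothly.

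At each angle, one of the two blocks is a codeword that identifies the strand, since distinct edges have distinct tails and distinct heads. Strands over the same angle are therefore more than $20\varrho$ apart.

\paragraph{Tubes.} Given a strand, let $d^2=\norm{P-\Gamma(\omega)}^2+(r-1)^2$. Its \emph{tube} is the set $\{d\le4\varrho\}$. Over each angle the tubes are disjoint, and on them $4/5\le r\le6/5$. For $l=1,2,3$, let $\chi_l:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,l\varrho]$ and to $0$ on $[(l+1)\varrho,\infty)$. Put $\Phi=0$ outside the tubes. Inside a tube, put
\begin{equation}\label{eq:tube}
\Phi(x)=\chi_2(d)\,\big(\Gamma(\omega),e^{\mathrm i\omega}\big)+\big(2\chi_1(d)-\chi_3(d)\big)\,\big(0,\mathrm ie^{\mathrm i\omega}\big).
\end{equation}
Where this formula applies we have $\norm W\ge\varrho$, by the following four cases.
\begin{itemize}
\item If $d\le\varrho$, the component of $W$ along $(0,\mathrm ie^{\mathrm i\omega})$ is $-1$.
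\item If $\varrho\le d\le2\varrho$, the part of $W$ orthogonal to that direction has norm $d$.
\item If $2\varrho\le d\le3\varrho$, the component along that direction is $1$.
\item If $3\varrho\le d\le4\varrho$, the component along $(0,e^{\mathrm i\omega})$ is $r\ge4/5$.
\end{itemize}

The strands end at vertices of degree $1$, and there we modify \eqref{eq:tube}. Let $\zeta$ be a smooth step function equal to $0$ for $\omega\le-1/2$ and to $1$ for $\omega\ge0$. On the tube of a vertex without a predecessor, multiply \eqref{eq:tube} by $\zeta(\omega)$. On the tube of a vertex without a successor, multiply it by $\zeta(-\omega)$. Now $\Phi$ is smooth. Moreover, $\norm{W(x)}<\varrho$ is possible only if $\norm x<\varrho$, or if $|\omega|\le1/2$ and $x$ lies in the tube of a vertex of degree $1$.

\paragraph{Removing the Known Zeros.} We cancel the zero at the origin against the end of the tube of vertex $0$. Both lie in
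\[
\Omega=\{\norm P\le5\varrho\}\times Z,\qquad Z=\{r\le1/2\}\cup\{r\le2,\ |\omega|\le1\},
\]
and no other tube meets $\Omega$. Since $E(0)=0$, on $\Omega$ we have $W(P,\xi)=(P,Y(\norm P,\xi))$, where $Y$ depends on neither $m$ nor the graph.

The set $Z$ is a topological disc, and we claim that $Y_0=Y(0,\cdot)$ has winding number zero on its boundary. There $Y_0=\xi$, except on the segment $\omega=1$, where
\[
e^{-\mathrm i\omega}Y_0=(r-\chi_2(d))+\mathrm i\,(\chi_3(d)-2\chi_1(d)),\qquad d=|r-1|.
\]
The counterclockwise boundary traverses this segment from $r=2$ to $r=1/2$. The displayed number starts on the positive real axis, stays in the right half-plane for $r>1$, and equals $-\mathrm i$ at $r=1$. It lies in the left half-plane for $1-2\varrho\le r<1$ and in the closed upper half-plane for $r\le1-2\varrho$. It never vanishes, and it ends on the positive real axis. So it makes one clockwise turn, which cancels the counterclockwise turn of $e^{\mathrm i\omega}$. This proves the claim.

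It follows that the boundary values of $Y_0$ extend to a continuous nonvanishing field on $Z$. The difference between this extension and $Y_0$ vanishes on the boundary. It is therefore a uniform limit of finite sums of standard bump functions with rational parameters, supported in the interior of $Z$. Fix such a sum $X$ for which $Y_0+X$ has no zero on $Z$, and add $(0,\chi_1(\norm P)X(\xi))$ to $W$.

This changes $W$ only on $\Omega$. There, $\norm W$ is now a fixed, continuous, positive function of $(\norm P,\xi)$. By compactness it is at least an absolute constant $\epsilon_0\in(0,\varrho]$.

\paragraph{Conclusion.} Any $x$ with $\norm{W(x)}<\epsilon_0$ now lies in the tube of a solution $v$. Decoding either block of $P$ returns $v$, which proves (2).

To find $\Phi$ near a point, decode both blocks of $P$ and query the resulting vertices. This reveals any strand with $d\le5\varrho$, and the formulas above can then be evaluated in polynomial time. This proves (1).

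Finally, $\Phi$ vanishes outside the ball of radius $3$. Each $\chi_l(d)$ is a fixed smooth function of $d^2$, and $\chi_1(\norm P)$ is a fixed smooth function of $\norm P^2$. The strands and their first two derivatives are bounded by absolute constants, and $r\ge4/5$ on the tubes. Hence $\norm\Phi_{\mathcal C^2}$ is bounded by an absolute constant. \qed

\end{document}
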